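# A uniform local limit theorem for the posterior distribution of rare variants in Gibbs-type species sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesari, Favaro and Nipoti characterized, through its factorial moments, the joint posterior distribution of the numbers of species with frequencies $1,\dots,\tau$ in an enlarged sample. We approximate each probability of this distribution by an explicit Gaussian density. The result holds for every Gibbs-type prior conditionally on the number of new species, and for the two parameter Poisson–Dirichlet prior without conditioning. It requires only that an explicit error parameter be small. Its constants depend on $\tau$ and on a compact range for the discount parameter, but not on the data, the two sample sizes or the remaining features of the prior. We deduce a total variation bound whose order cannot be improved in general, and a Gaussian mixture approximation under any Gibbs-type prior. For the total number of rare species we also obtain a Berry–Esseen bound whose constant is free of $\tau$.

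**Keywords:** Bayesian nonparametrics; Credible region; Frequency counts; Gibbs-type prior; Local limit theorem; Rare variant.

## 1. Introduction

Consider a population whose species proportions are the masses of a discrete random probability measure with a Gibbs-type law [12]. A sample of size $n\ge1$ has revealed $j$ species, with frequencies $n_1,\dots,n_j$, and $m\ge1$ further individuals are to be collected. Following Lijoi et al. [18], we describe the enlarged sample conditionally on the observed one. Let $K_m^{(n)}$ be the number of new species, and let $M_{l,m}^{(n)}$ be the number of species, old or new, with frequency $l$ among all $n+m$ individuals. For a threshold $\tau$, the rare variants are counted by
$$\mathbf M=(M^{(n)}_{1,m},\dots,M^{(n)}_{\tau,m}).$$

The main result of Cesari et al. [6, Theorem 4] gives all mixed factorial moments of $\mathbf M$. It extends the marginal formulae of Favaro et al. [11], and the joint law was obtained independently by Cerquetti [5]. Recovering a probability from these moments requires an alternating sum over moments of all orders, each involving generalized factorial coefficients. The credible intervals in [6] therefore rest on a weak limit as $m\to\infty$, with the data and the prior fixed. The old species disappear in that limit, although they account for much of $\mathbf M$ when $m$ is comparable with $n$.

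Later work has mostly concerned the two parameter Poisson–Dirichlet prior, with parameters $(\alpha,\theta)$. For the number of species there are a Berry–Esseen theorem with a Mittag-Leffler limit [8] and compound binomial representations [1]. Contardi et al. [7] prove a posterior central limit theorem for $K_m^{(n)}$ when $n,j,\theta$ are proportional to $m$. For frequency counts there are large deviation principles [9] and, under the prior, Gaussian limits for fixed $\theta$ [4, 20]. Bercu et al. [3] prove a joint central limit theorem under the prior when $\theta$ is proportional to the sample size. Normal approximation for nonrandom species proportions is treated in [2]. The results closest to ours, those of [3] and [7], are weak limits along one regime.

We prove a multivariate local limit theorem for $\mathbf M$, with a finite-sample error bound and no prescribed regime. It applies to any Gibbs-type prior given $K_m^{(n)}$, and to the two parameter Poisson–Dirichlet prior unconditionally. Under the latter prior, for fixed $\tau$ and $\alpha$, it shows that $\mathbf M$ is within total variation distance
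$$C(\theta+j\alpha)^{-1/2}\Big(1+\frac{\theta+n}{m}\Big)^{(\tau+2)/2}$$
of a rounded Gaussian vector, for all $\theta,n,m$ and all data. Up to this error, the moments of order one and two in [6, Theorem 4] determine the posterior probability of every set.

The method draws on several known ideas. Conditioned independent variables are Kolchin's device [17]. Their analysis by Fourier inversion and regression on the conditioning variable follows [14, 15, 22], and the differential equation for the characteristic function follows Tikhomirov [23]. Quantitative results for conditioned sums are given in [16, 21]. The bound in [16] assumes identically distributed summands, variances bounded away from zero and infinity, and correlation bounded away from one. Each of these conditions can fail here, and the conditioning variable need not be close to Gaussian.

Section 2 describes the independent variables. Section 3 states the results, and Section 4 illustrates them. Proofs are in the Appendix.

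## 2. Gibbs-type partitions and conditioned sums

Write $(a)_{(r)}$ for the rising factorial. A Gibbs-type prior with discount $\alpha<1$ assigns probability $V_{n,j}\prod_{i\le j}(1-\alpha)_{(n_i-1)}$ to a partition with block sizes $n_1,\dots,n_j$. The two parameter Poisson–Dirichlet prior has $\alpha\in[0,1)$, $\theta>-\alpha$ and $V_{n,j}=\prod_{i=1}^{j-1}(\theta+i\alpha)/(\theta+1)_{(n-1)}$.

List the new species in uniformly random order. The posterior probability that the old species gain $t_1,\dots,t_j$ individuals and that $k$ new species have sizes $y_1,\dots,y_k$, where $\sum t_i+\sum y_i=m$, is
$$\frac{V_{n+m,j+k}}{V_{n,j}}\,\frac{m!}{k!}\prod_{i=1}^j\frac{(n_i-\alpha)_{(t_i)}}{t_i!}\prod_{i=1}^k\frac{(1-\alpha)_{(y_i-1)}}{y_i!}.\tag{1}$$
This follows by counting partitions; see [5, 19].

For $x\in(0,1)$ put $L=1/(1-x)$. The negative binomial law $\mathrm{NB}(r,x)$ has masses $(r)_{(t)}x^tL^{-r}/t!$, mean $rxL$ and variance $rxL^2$. Take independent variables $\xi_i\sim\mathrm{NB}(n_i-\alpha,x)$, $i\le j$, and $Y,Y_1,Y_2,\dots$ with common law
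$$\mathbb P[Y=l]\propto(1-\alpha)_{(l-1)}x^l/l!,\qquad l\ge1.$$
A further independent variable $K$ and a number $\rho$ are specified in two settings.

**(A)** The prior is any Gibbs-type prior, and we condition also on an event $\{K_m^{(n)}=k\}$ of positive probability, with $k<m$. We set $K=k$ and $\rho=\infty$. (For $k=m$ the counts are deterministic.)

**(B)** The prior is the two parameter Poisson–Dirichlet prior, with no further conditioning. If $\alpha>0$, we set $\rho=j+\theta/\alpha$ and $K\sim\mathrm{NB}(\rho,1-L^{-\alpha})$. If $\alpha=0$, we set $\rho=\infty$ and take $K$ Poisson with mean $\theta\log L$.

Let $T=\sum_{i\le j}\xi_i+\sum_{i\le K}Y_i$ and
$$\widetilde M_l=\#\{i\le j:n_i+\xi_i=l\}+\#\{i\le K:Y_i=l\}.$$

**Proposition 1.** *In both settings and for every $x\in(0,1)$, the law of $(M^{(n)}_{l,m})_{l\ge1}$ is that of $(\widetilde M_l)_{l\ge1}$ given $T=m$. In setting (B), $\sum_{i\le K}Y_i\sim\mathrm{NB}(\theta+j\alpha,x)$.*

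From now on $x$ is the unique solution of $\mathbb ET=m$. Put $s^2=\operatorname{Var}T$ and $\nu(l)=\mathbb E[K]\,\mathbb P[Y=l]$. In setting (B),
$$x=\frac m{\theta+n+m},\qquad s^2=mL,\qquad \nu(l)=(\theta+j\alpha)L^\alpha\frac{(1-\alpha)_{(l-1)}}{l!}x^l.\tag{2}$$

## 3. Posterior analysis of rare variants

For a bounded weight $c:\mathbb N\to\mathbb R$, write $\|c\|=\sup_l|c(l)|$ and define
$$D(c)=\sum_lc(l)M^{(n)}_{l,m},\qquad F(c)=\sum_lc(l)\widetilde M_l,$$
$$\mu(c)=\mathbb EF(c),\qquad \sigma(c)^2=\operatorname{Var}F(c)-\operatorname{Cov}(F(c),T)^2/s^2.$$
For weights vanishing beyond $\tau$, these are $\mu(c)=c^\top\boldsymbol\mu$ and $\sigma(c)^2=c^\top\Sigma c$, with the following entries. Let $p_{il}=\mathbb P[n_i+\xi_i=l]$. Let $\kappa=-1/k$ in (A), with $\kappa=0$ if $k=0$, and let $\kappa=1/\rho$ in (B). Then
$$\begin{aligned}
\mu_l&=\nu(l)+\sum_ip_{il},\\
\gamma_l&=\nu(l)\Big(l+\kappa\sum_tt\,\nu(t)\Big)+\sum_ip_{il}\big(l-n_i-(n_i-\alpha)xL\big),\\
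\Sigma_{ll'}&=\mu_l\mathbb 1_{\{l=l'\}}+\kappa\nu(l)\nu(l')-\sum_ip_{il}p_{il'}-\gamma_l\gamma_{l'}/s^2.
\end{aligned}\tag{3}$$
Let $\varphi$ be the density of $N(\boldsymbol\mu,\Sigma)$, and write $|y|_\Sigma^2=y^\top\Sigma^{-1}y$. The error parameter is
$$\varepsilon=\nu_*^{-1/2}+\rho^{-1/2},\qquad \nu_*=\min_{l\le\tau+2}\nu(l).$$

**Theorem 1.** *Let $\mathcal A\subset(-\infty,1)$ be compact, and let $\tau\ge1$ and $q\ge0$ be integers. There is a constant $C=C(\mathcal A,\tau,q)$ with the following property. In setting (A) or (B), if $\alpha\in\mathcal A$ and $\varepsilon\le1/C$, then $\Sigma$ is nonsingular and*
$$\big|\mathbb P[\mathbf M=y]-\varphi(y)\big|\le\frac{C\varepsilon}{\sqrt{\det\Sigma}\,(1+|y-\boldsymbol\mu|_\Sigma)^q}\qquad\text{for all }y\in\mathbb Z^\tau.\tag{4}$$

No relation among the eigenvalues of $\Sigma$ is assumed. The choice $n=j=1$ gives the prior distribution for a sample of size $m+1$. Let $\mathcal N$ be the law of an $N(\boldsymbol\mu,\Sigma)$ vector rounded to the nearest point of $\mathbb Z^\tau$.

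**Corollary 1.** *In setting (A) or (B), with $\alpha\in\mathcal A$,*
$$d_{TV}(\mathbf M,\mathcal N)\le C(\mathcal A,\tau)\,\varepsilon.\tag{5}$$
*Moreover, (4) and (5) remain true if $\boldsymbol\mu$ and $\Sigma$ are replaced by the exact mean and covariance matrix of $\mathbf M$ in that setting.*

The conditioning in (A) can be removed by mixing over the law of $K_m^{(n)}$, which is given in [18]. Write $\mathcal N_k$ and $\varepsilon_k$ for the objects of setting (A). They do not depend on the weights $V_{n,j}$. Put $\varepsilon_m=\infty$ and let $\mathcal N_m$ be arbitrary.

**Corollary 2.** *(i) For every Gibbs-type prior with $\alpha\in\mathcal A$,*
$$d_{TV}\Big(\mathbf M,\sum_k\mathbb P[K_m^{(n)}=k]\,\mathcal N_k\Big)\le C(\mathcal A,\tau)\,\mathbb E\big[1\wedge\varepsilon_{K_m^{(n)}}\big].$$
*If $\alpha\in(0,1)$ and $0<k<m$, then $\varepsilon_k\le C(\alpha,\tau)\,k^{-1/2}\big(\frac{n+m}{m-k}\big)^{(\tau+1)/2}$.*

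*(ii) For the two parameter Poisson–Dirichlet prior with $\alpha\in\mathcal A$,*
$$d_{TV}(\mathbf M,\mathcal N)\le C(\mathcal A,\tau)\,(\theta+j\alpha)^{-1/2}\Big(1+\frac{\theta+n}m\Big)^{(\tau+2)/2}.$$

In the regimes of [3] and [7], part (ii) gives the rate $m^{-1/2}$ in total variation for the vector of rare variant counts. It also covers $j\asymp n^\alpha$ with fixed $\theta$ and $\alpha>0$, where the rate is $n^{-\alpha/2}$ uniformly in $m\ge n$. The next result shows that neither term of $\varepsilon$ in (5) can be replaced by one of smaller order.

**Proposition 2.** *Take $\tau=1$ in setting (B).*

*(i) Let $\alpha=0$ and fix the data. As $m\to\infty$, $\varepsilon\to(3/\theta)^{1/2}$. For all large integers $\theta$,*
$$\liminf_{m\to\infty}d_{TV}(\mathbf M,\mathcal N)\ge\theta^{-1/2}/20.$$

*(ii) Fix $\alpha\in(0,1)$, $\theta$ and $j$. As $m\to\infty$, $\varepsilon\to\rho^{-1/2}$. If $\rho$ is large enough,*
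$$\liminf_{n\to\infty}\liminf_{m\to\infty}d_{TV}(\mathbf M,\mathcal N)\ge\rho^{-1/2}/10.$$

We have not tracked the dependence on $\tau$ in Theorem 1. For a single linear statistic, this dependence can be removed.

**Theorem 2.** *In setting (A) or (B), with $\alpha\in\mathcal A$, every bounded weight $c$ with $\sigma(c)>0$ satisfies*
$$\sup_{y\in\mathbb R}\Big|\mathbb P[D(c)\le y]-\Phi\Big(\frac{y-\mu(c)}{\sigma(c)}\Big)\Big|\le C(\mathcal A)\Big(\frac{\|c\|}{\sigma(c)}+\rho^{-1/2}\Big),$$
*where $\Phi$ is the standard normal distribution function.*

The weight $c(l)=\mathbb 1_{\{l\le\tau\}}$ gives the number of rare species, and here $\tau$ may depend arbitrarily on $n$ and $m$.

## 4. Illustrations

Under the two parameter Poisson–Dirichlet prior, Corollary 1 shows that any set of $\mathcal N$-probability $0.95$ has posterior probability $0.95+O(\varepsilon)$. By Theorem 2, the interval $\mu(c)\pm\Phi^{-1}(0.975)\,\sigma(c)$ for the number of rare species has posterior probability $0.95+O(\sigma(c)^{-1}+\rho^{-1/2})$.

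The tomato library analysed in [6] has $n=2586$, $j=1825$ and $1434$ singletons, with fitted values $\alpha=0.612$ and $\theta=741$. The table evaluates (2) and (3) for $\tau=1$. The last column is the standard deviation of the approximation used in [6, Section 4.1]. That approximation rescales one limiting variable, whose coefficient of variation here is about $0.0147$.

| $m$ | $\mu_1$ | $\Sigma_{11}^{1/2}$ | Standard deviation from [6] |
|---|---|---|---|
| 100 | 1473 | 7.6 | 21.7 |
| 1000 | 1799 | 23.7 | 26.5 |
| 3000 | 2423 | 40.6 | 35.7 |

The approximation from the limit $m\to\infty$ is almost three times as dispersed as the Gaussian one at $m=100$, and less dispersed at $m=3000$. We have not computed the constants $C$, so the table compares the two approximations without certifying a numerical error.

## Appendix

**Proof of Proposition 1.** Multiply the masses of $K$, the $\xi_i$ and the $Y_i$. On $\{T=m\}$ the powers of $x$ combine into $x^m$, and the product is proportional to (1). In (B) this uses
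$$V_{n+m,j+k}/V_{n,j}=\prod_{i=0}^{k-1}(\theta+j\alpha+i\alpha)\Big/(\theta+n)_{(m)}.$$
Composing the generating functions of $K$ and $Y$ gives $y\mapsto(L(1-xy))^{-\theta-j\alpha}$, which proves the last claim. ∎

Theorems 1 and 2 are proved together, with the following conventions.

- For Theorem 1, $\mathcal V=\mathbb R^\tau$ is the space of weights vanishing beyond $\tau$.
- For Theorem 2, $\mathcal V$ is the line spanned by the given weight. We put $q=0$ and $\tau=1$ in the constants, and redefine $\varepsilon=\|c\|/\sigma(c)+\rho^{-1/2}$.

Let $\alpha_0=\max(\mathcal A\cup\{0\})$ and $p=5q+2\tau+10$. Constants $C$ depend only on $\mathcal A,\tau,q$. In both cases we may assume that $\varepsilon$ is below any fixed such constant; in particular $\rho\ge4p$. A bar denotes centring, and formulae with $\rho=\infty$ are read as limits.

### A.1. Elementary estimates

An integer-valued $U$ is called *$\ell$-regular*, for $\ell\in\mathbb N$, if $\mathbb P[|U|=l]$ is nonincreasing in $l\ge1$ and $\mathbb P[|U|=l+\ell]\le\frac12\mathbb P[|U|=l]$ for $l\ge1$.

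**Lemma 1.** *Let $U$ be $\ell$-regular, let $V$ be any random variable on the same space, and put $Z=V+wU$.*

*(i) If $|V|\le\beta$ and $|w|\ell\le\beta$, then $\mathbb E|Z|^r\le C_r\beta^{r-2}\mathbb EZ^2$ for $r\ge2$.*

*(ii) If $|V|\le1/2$ and $|w|\le\pi$, then $\mathbb EZ^2\le C(1+|w|\ell)^3\,\mathbb E[1-\cos Z]$.*

**Proof.** The case $w=0$ is immediate. For an integer $t\ge1$, grouping the values above $t$ into blocks of length $\ell$ gives
$$\mathbb E\big[|U/t|^r;|U|>t\big]\le C_r(1+\ell/t)^{r+1}t\,\mathbb P[|U|=t]\le2C_r(1+\ell/t)^{r+1}\mathbb P[t/2\le|U|\le t].$$
For (i), scale to $\beta=1$ and take $t=\lceil4/|w|\rceil\ge\ell$. Then $|Z|\le6$ on $\{|U|\le t\}$, $|Z|\ge1$ on $\{t/2\le|U|\le t\}$, and $|Z|\le6|U/t|$ on $\{|U|>t\}$. The display gives the claim.

For (ii), take $t=\lfloor\pi/|w|\rfloor$, so that $\pi/2<|w|t\le\pi$. On the same three events we have, respectively, $|Z|\le\pi+\frac12$, $|Z|\ge\frac\pi4-\frac12$ and $|Z|\le4|U/t|$. On the first, $Z^2\le C(1-\cos Z)$. Apply the display with $r=2$. ∎

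**Lemma 2.** *Let $\xi$ be $\mathrm{NB}(r,x)$, with any $r>0$, or let $\xi=Y-1$. Let $v$ be its variance and $\xi'$ an independent copy. Then $L\,\mathbb E\xi/C\le v\le2L\,\mathbb E\xi$, and $\xi-\xi'$ is $\lceil C(L+\sqrt v)\rceil$-regular. Moreover $\|Y\|_2\le1+(1-\alpha)xL$, and $Y$ is $\lceil L\rceil$-regular if $\alpha\ge0$.*

**Proof.** For the negative binomial law, $v=L\,\mathbb E\xi$. For $Y$, the recursion $(l+1)\mathbb P[Y=l+1]=x(l-\alpha)\mathbb P[Y=l]$ yields
$$\mathbb EY=L(\mathbb P[Y=1]-\alpha x),\qquad \mathbb EY^2=(1+(1-\alpha)xL)\,\mathbb EY.$$
These give the bound on $\|Y\|_2$ and the identity $v=L\,\mathbb P[Y>1]\,\mathbb EY$. The upper bound on $v$ follows from $\mathbb P[Y>1]\le1\wedge\mathbb E\xi$. If $x\ge1/(2+|\alpha|)$, the recursion at $l=1$ gives $\mathbb P[Y>1]\ge1/C$. Otherwise all ratios of successive masses are at most $1/2$, so $\mathbb E\xi\le2\mathbb P[Y>1]$. The lower bound follows in either case.

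If $r\le1$, respectively $\alpha\ge-1$, the ratios of successive masses are at most $x$. The same then holds for $g(l)=\mathbb P[\xi-\xi'=l]$, $l\ge0$, and $x^{\lceil L\rceil}<1/2$. In the remaining cases the law of $\xi$ is log-concave. Then $g$ is symmetric and log-concave, so it is nonincreasing on $l\ge0$ and $g(l+\ell)/g(l)\le g(\ell)/g(0)$. Chebyshev's inequality gives $g(0)\ge1/(8\sqrt v+2)$, while $g(\ell)\le1/(2\ell+1)$. Any $\ell\ge8\sqrt v+2$ therefore works. ∎

### A.2. Systems of independent terms

A *system* is a finite family of independent terms $(f_i,\xi_i)$, $i\in I$. Each $\xi_i$ is as in Lemma 2, with variance $v_i$ and regularity scale $\ell_i=\lceil C(L+\sqrt{v_i})\rceil$. Each $f_i(c)$ is either $0$ or $c(a_i+\xi_i)$ for an integer $a_i\ge1$. In setting (B), all the $\xi_i$ are negative binomial and there is one more independent term,
$$f_*(c)=\sum_{i\le K}c(Y_i),\qquad\xi_*=\sum_{i\le K}Y_i.$$
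Statements about $*$ are to be omitted in (A). With $\langle A\rangle=\sum_l\nu(l)A(l)$, we have in (B)
$$\operatorname{Var}\sum_{i\le K}A(Y_i)=\langle A^2\rangle+\langle A\rangle^2/\rho,\qquad\langle l\rangle/\rho=\alpha xL.\tag{A.1}$$

Let $F(c)$ and $S$ be the sums of the first and second coordinates over all terms. Put
$$s^2=\operatorname{Var}S,\qquad b(c)=\operatorname{Cov}(F(c),S)/s^2,\qquad\eta_i(c)=\bar f_i(c)-b(c)\bar\xi_i.$$
Let $\sigma(c)^2=\operatorname{Var}(F(c)-b(c)S)$, with associated bilinear form $\sigma(c,h)$, and let $B(c)=\|c\|+\sigma(c)/\sqrt\rho$.

The variables of Section 2 form the *initial system*. It has $S=T-k$ and $m_0=m-k$ in (A), and $S=T$ and $m_0=m$ in (B). Thus $\mathbb ES=m_0$, and the conditioning event is $\{S=m_0\}$.

**Lemma 3.** *Every system satisfies $L|b(c)|\le CB(c)$. The initial system satisfies $B(c)\le C\varepsilon\sigma(c)$ on $\mathcal V$, and $m_0\ge1/(C\varepsilon)$.*

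**Proof.** For $i\in I$ we have $|\operatorname{Cov}(f_i,\xi_i)|\le2\|c\|\mathbb E\xi_i$. Together with Lemma 2, this proves the first claim in (A). In (B), put $A(l)=c(l)-bl$, so that $|\langle A\rangle|\le\sigma\sqrt\rho$ by (A.1). We have
$$bs^2=\sum_{i\in I}\operatorname{Cov}(f_i,\xi_i)+\langle lc\rangle+(\langle A\rangle+b\langle l\rangle)\langle l\rangle/\rho.$$
Since $s^2=L\,\mathbb ES$ and $\langle l\rangle^2/\rho\le\alpha L\,\mathbb ES$, it follows that $(1-\alpha)L|b|\le2\|c\|+\sigma/\sqrt\rho$.

The second claim holds by definition for Theorem 2. For Theorem 1, retaining only the new species gives
$$\sigma(c)^2\ge\nu_*\sum_{l\le\tau+2}(c(l)-bl-a)^2$$
for some number $a$. Because $c(\tau+1)=c(\tau+2)=0$, the last two summands control $a$ and $b$. The sum is therefore at least $\|c\|^2/C$.

Finally, $F(c)$ differs from its value on $\{S=0\}$ by at most $2\|c\|S$. Also $s^2\le2Lm_0$ and $L-1=xL\le m_0/(1-\alpha_0)$. Hence $\sigma(c)\le Cm_0\|c\|$, which gives the third claim. ∎

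For $c\in\mathcal V$ and $u\in\mathbb R$, put $w=u-b(c)$ and, for all terms including $*$,
$$Z_i=\eta_i(c)+u\bar\xi_i=\bar f_i(c)+w\bar\xi_i,\qquad\psi_i=\mathbb Ee^{\mathrm iZ_i},\qquad Q=\sum_i\mathbb EZ_i^2=\sigma(c)^2+s^2u^2.$$
Let $\Psi$ be the product of all the $\psi_i$, and $\Psi_J$ the product omitting $J\subset I$. With $\zeta(l)=c(l)+wl$ and $z=\langle e^{\mathrm i\zeta}-1\rangle$, we have $\operatorname{Re}z\le0$ and
$$\psi_*=(1-z/\rho)^{-\rho}e^{-\mathrm i\langle\zeta\rangle},\qquad|\psi_*|=(1+\Delta_*/\rho)^{-\rho/2},\qquad\Delta_*=2|\operatorname{Re}z|+|z|^2/\rho.$$
Define
$$\ell=\max_{i\in I}\ell_i,\qquad W=1+\ell|w|,\qquad\Delta=\Delta_*+\sum_{i\in I}(1-|\psi_i|^2),\qquad\Lambda=W^3(1+\Delta).$$
Then
$$1+Q\le C\Lambda^2\qquad\text{if }\|c\|\le\tfrac14\text{ and }|w|\le\pi.\tag{A.2}$$
Indeed, Lemma 1(ii) applied to the symmetrization of $Z_i$ gives $\mathbb EZ_i^2\le CW^3(1-|\psi_i|^2)$ for $i\in I$. Applied to $\zeta(Y)$, it gives $\langle\zeta^2\rangle\le CW^3|\operatorname{Re}z|$. It remains to use (A.1) and $|\langle\zeta\rangle|\le|z|+\langle\zeta^2\rangle/2$.

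Call a system *smooth* if
$$\Big|\prod_{i\in I\setminus J}\psi_i\Big|\le CW^{-6p}\qquad\text{whenever }c\in\mathcal V,\ |w|\le\pi,\ |J|\le q+1.$$
Since $|\psi_i|\le e^{-(1-|\psi_i|^2)/2}$ and $\rho\ge4p$, we always have $|\Psi_J|\le C(1+\Delta)^{-2p}$ for such $J$. Taking the geometric mean, a smooth system satisfies
$$|\Psi_J|\le C\Lambda^{-p}\qquad(c\in\mathcal V,\ |w|\le\pi,\ |J|\le q+1).\tag{A.3}$$

### A.3. Reduction to a smooth system

The initial system need not be smooth. We repair this by conditioning on a bounded number of the additional observations.

**Lemma 4.** *There is an integer $d\le C$ such that, for each possible outcome of the first $d$ additional observations, there are a smooth system with the same $x$, marked by primes, and an integer $m_0'$ with the following properties.*

*(i) Given the outcome, $(D(c))_{c\in\mathcal V}$ is distributed as $(F'(c))_{c\in\mathcal V}$ given $S'=m_0'$. For Theorem 2 this holds up to an additive error bounded by $d\|c\|$.*

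*(ii) With $\mu'(c)=\mathbb EF'(c)+b'(c)(m_0'-\mathbb ES')$,*
$$|\mu'(c)-\mu(c)|+|\sigma'(c)-\sigma(c)|\le C\varepsilon\sigma(c),\qquad c\in\mathcal V.$$
*Also $\rho'\ge\rho$ and, for Theorem 1, $\nu'\ge\nu/2$.*

*(iii) $\mathbb P[S'=m_0']\ge1/(Cs')$.*

**Proof.** By Lemma 3 we may suppose $m_0>d$. Let the outcome contain $g$ new species, and apply Proposition 1 to the $n+d$ observations, keeping $x$. In (A), $k'=k-g$ and $m_0'=m_0-d+g$. In (B), $\rho'=\rho+g$, $\nu'=(1+g/\rho)\nu$ and $m_0'=m_0-d$. This gives the last assertions of (ii), because $k\ge\nu_*\ge2d$ for Theorem 1 in (A). The old species now have total shape at least $d(1-\alpha_0)$. The characteristic function of $\mathrm{NB}(r,x)$ has modulus
$$\phi_r(w)=\big(1+4xL^2\sin^2(w/2)\big)^{-r/2}\ge(2L)^{-r}.$$

*Smoothness for Theorem 1.* An old species with frequency above $\tau$ has $f_i=0$. Split its $\xi_i$ into independent pieces with shapes in $[1,2)$. All old terms then have shapes $r_i$ between $1-\alpha_0$ and $\tau+2+|\alpha|$, so $\ell\le CL$. For each old term,
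$$|\psi_i|\le\phi_{r_i}(w)+2\mathbb P[\xi_i\le\tau]\le\phi_{r_i}(w)+CL^{-r_i}\le C\phi_{r_i}(w)\le CW^{-(1-\alpha_0)}.$$
The last step uses that either $x\ge1/2$ or $L\le2$. Choose $d$ so that there are at least $q+1+6p/(1-\alpha_0)$ old terms. This proves smoothness and (i).

*Smoothness for Theorem 2.* Merge the $d$ largest old species, or all of them if there are fewer, and set their $f_i$ to zero. This changes the statistic by at most $d\|c\|$. Their total shape $r$ is at least $d(1-\alpha_0)$ and dominates every other shape. Choose $d$ so that $r\ge12p$, and split the merged variable into two halves. Then $\ell^2\le CL^2(1+rx)$, so $W^2\le C(1+rxL^2w^2)$. Bernoulli's inequality gives
$$\phi_{r/2}(w)\le(1+rxL^2w^2/C)^{-3p}\le CW^{-6p}.$$
One half survives the removal of any $J$ with $|J|\le1$. This proves smoothness and (i).

*Proof of (ii).* Splitting and merging do not affect $S'$. Apart from these operations, $S'$ is obtained from $S$ by adding boundedly many negative binomial variables of bounded shape and, in (A), deleting $g$ copies of $Y-1$. Hence the systems can be coupled with $\|S'-S\|_2\le CL$.

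In this coupling only boundedly many $f_i$, $i\in I$, change. In (B) with $\alpha>0$, the term $*$ also gains an independent compound sum with parameters $(g,g\nu/\rho)$ in place of $(\rho,\nu)$. By (A.1), for every $\beta$ with $L|\beta|\le CB(c)$,
$$\|(F'-\beta S')-(F-\beta S)\|_2\le CB(c)+C\rho^{-1/2}\operatorname{sd}(f_*-\beta\xi_*).\tag{A.4}$$
The last standard deviation is at most that of $F-\beta S$, and at most that of $F'-\beta S'$.

Recall that $\sigma=\min_\beta\operatorname{sd}(F-\beta S)$. Taking $\beta=b$ in (A.4) gives $\sigma'\le\sigma+CB$. Thus $B'\le CB$, and Lemma 3 allows $\beta=b'$. For this choice the right side of (A.4) is again at most $CB$. It follows that $\sigma\le\sigma'+CB$ and
$$\mu'=\mathbb E[F'-b'S']+b'm_0'=\mathbb E[F-b'S]+b'm_0+O(B)=\mu+O(B).$$
Since $B\le C\varepsilon\sigma$, this proves (ii). The coupling also gives $|m_0'-\mathbb ES'|\le CL$.

*Proof of (iii).* Split all negative binomial summands of $S'$ into pieces of shape at most $2$. By Lemmas 1(i) and 2, the Lyapunov ratio of $S'$ is then at most $CL/s'$. By (A.2) and (A.3), its characteristic function is bounded by $C/(1+s'^2u^2)$ on $[-\pi,\pi]$. Fourier inversion and dominated convergence show that $s'\mathbb P[S'=m_0']\to(2\pi)^{-1/2}$ along any sequence of such systems with $L/s'\to0$. Hence (iii) holds when $s'\ge C_1L$, for some constant $C_1$.

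Suppose that $s'<C_1L$. Lemma 2 gives $\mathbb ES'\le CL$, hence $m_0\le CL$. By Lemma 3 we may then assume $x\ge1/2$ and $\lambda L\ge d$, where $\lambda=(1-\alpha_0)/6$.

Write $S'=N+N_1$, where $N_1$ is the sum of the copies of $Y-1$ in (A), and $N_1=0$ in (B). Then $N\sim\mathrm{NB}(a,x)$ with $a\ge1$, and $a\le C$ because $axL\le\mathbb ES'$. The equation $\mathbb ES=m_0$ gives
$$\mathbb EN_1\le m_0-(1-\alpha_0)xL\le m_0-3\lambda L.$$
By Markov's inequality, $\mathbb P[N_1\le m_0-2\lambda L]\ge\lambda L/m_0\ge1/C$. On this event $m_0'-N_1\in[\lambda L,CL]$. For integers $t$ in this range,
$$\mathbb P[N=t]\ge t^{a-1}L^{-a}x^t/C\ge1/(CL).$$
Since $s'\ge\operatorname{sd}N\ge L/2$, (iii) follows. ∎

### A.4. The conditional characteristic function

We now work with a system from Lemma 4 and drop the primes. Call $h\in\mathcal V$ a *unit direction* if $\sigma(h)=1$. By Lemmas 3 and 4, every unit direction satisfies
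$$\|h\|+L|b(h)|\le C\varepsilon.\tag{A.5}$$
Write $\partial^r$ for any derivative of order $r$ with respect to $c$, along unit directions and at fixed $u$. Fourier inversion in $S$ gives
$$\chi(c):=\mathbb E\big[e^{\mathrm i(F(c)-\mu(c))}\mid S=m_0\big]=\frac1{2\pi\mathbb P[S=m_0]}\int e^{-\mathrm iu(m_0-\mathbb ES)}\Psi\,du.\tag{A.6}$$
The integral is over any interval of length $2\pi$. The integrand and its derivatives in $c$ are periodic in $u$. After differentiating, we may therefore integrate over $|w|\le\pi$.

**Lemma 5.** *For $r\le q$ and any unit direction $h$,*
$$|\partial^r\Psi|\le C\Lambda^{q-p}\qquad(c\in\mathcal V,\ |w|\le\pi),\tag{A.7}$$
$$\big|\partial^r\big(\partial_h\chi+\sigma(c,h)\chi\big)\big|\le C\varepsilon(1+\sigma(c))^{-q-\tau-1}\qquad(\|c\|\le\tfrac14).\tag{A.8}$$

**Proof.** For Theorem 2, call a negative binomial term $i\in I$ *long* if $|b(h)|\sqrt{v_i}>2\|h\|$. All other terms of $I$, and all terms of $I$ for Theorem 1, are *short*. By (A.5), short terms satisfy $|b(h)|\ell_i\le C\varepsilon$ and $\|\eta_i(h)\|_2\le C\varepsilon$.

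*Step 1: moments.* For a short term and bounded $a\ge2$, symmetrization and Lemma 1(i) give
$$\mathbb E|\eta_i(h)|^a\le C\varepsilon^{a-2}\mathbb E\eta_i(h)^2,\qquad\mathbb E|\bar\xi_i|^a\le C\ell_i^{a-2}v_i.$$
Consequently, for boundedly many unit directions $h_1,\dots,h_a$,
$$\sum_{i\text{ short}}\mathbb E\big[|\eta_i(h_1)\cdots\eta_i(h_a)|\,|\bar\xi_i/s|^{a'}\big]\le C\varepsilon\qquad\text{if }a'\in\{0,1,2\},\ a+a'\ge3.\tag{A.9}$$
For $a'=0$, use the arithmetic–geometric mean inequality. For $a'=2$, use $|\eta_i(h)|\le C\varepsilon(1+|\bar\xi_i|/\ell_i)$. The case $a'=1$ reduces to these through $|\eta_i\bar\xi_i/s|\le\eta_i^2+\bar\xi_i^2/s^2$.

Since $Y$ is regular in (B), the same argument proves (A.9) with $\sum_i\mathbb E$ replaced by $\langle\cdot\rangle$, $\eta_i(h)$ by $A_h(l)=h(l)-b(h)l$, and $\bar\xi_i$ by $l$.

*Step 2: the compound term.* In this step we also allow at most two derivatives $s^{-1}\partial_u$. A first derivative of $z$ equals $\mathrm i\langle Ae^{\mathrm i\zeta}\rangle$, with $A=A_h$ or $A=l/s$. By (A.1), $\langle A^2\rangle\le1$ and $|\langle A\rangle|\le\sqrt\rho$. The Cauchy–Schwarz inequality gives
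$$|\partial z-\mathrm i\langle A\rangle|\le(2|\operatorname{Re}z|)^{1/2}\le(\Delta\wedge Q)^{1/2}.$$
Since $|1-z/\rho|\ge1$, we obtain
$$|\partial\log\psi_*|=\frac{|\partial z-\mathrm i\langle A\rangle+\mathrm i\langle A\rangle z/\rho|}{|1-z/\rho|}\le2\sqrt\Delta.$$
Second derivatives of $z$ are bounded by $1$, and higher ones by $C\varepsilon$, by Step 1.

Apply Faà di Bruno's formula to a derivative of order $a\ge2$ of $-\rho\log(1-z/\rho)$. A partition with $t$ blocks, of which $t_1$ are singletons, contributes at most $C\rho^{1-t+t_1/2}(1+\Delta\wedge Q)^{a/2}$. The exponent of $\rho$ is never positive. If $a\ge3$ and $t\ge2$, it is at most $-1/2$. If $a\ge3$ and $t=1$, the contribution is at most $C\varepsilon$. Therefore
$$|\partial^2\log\psi_*|\le C(1+\Delta),\qquad|\partial^a\log\psi_*|\le C\varepsilon(1+\Delta\wedge Q)^{a/2}\quad(a\ge3).\tag{A.10}$$

*Step 3: derivatives of products.* For $i\in I$, since $\eta_i(h)$ is centred,
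$$|\partial_h\psi_i|\le\|\eta_i(h)\|_2(1-|\psi_i|^2)^{1/2}.$$
Hence $\sum_{i\in I}|\partial\psi_i|\le\sqrt\Delta$. For $2\le a\le q$, which occurs only for Theorem 1, Step 1 gives $\sum_{i\in I}|\partial^a\psi_i|\le C$. Leibniz's rule, Step 2 and (A.3) now give
$$|\partial^r\Psi_J|\le C\Lambda^{q-p}\qquad(r\le q,\ |J|\le1).\tag{A.11}$$
This includes (A.7).

*Step 4: the differential equation.* The variable $\sum_i\eta_i(h)$ is uncorrelated with $S$. Hence $\sum_i\mathbb E[\eta_i(h)Z_i]=\sigma(c,h)$, where both sums include $*$. It follows that
$$\partial_h\Psi+\sigma(c,h)\Psi=\sum_{i\in I}R_i\Psi_{\{i\}}+R_*\Psi,\tag{A.12}$$
where
$$R_i=\mathrm i\,\mathbb E\big[\eta_i(h)(e^{\mathrm iZ_i}-1-\mathrm iZ_i)\big]+\mathbb E[\eta_i(h)Z_i](\psi_i-1),\qquad R_*=\partial_h\log\psi_*+\mathbb E[\eta_*(h)Z_*].$$

The function $R_*$ is the remainder in the first-order Taylor expansion of $\partial_h\log\psi_*$ at $(c,u)=0$. Thus (A.10) gives $|\partial^rR_*|\le C\varepsilon(1+Q)^{q+3}$.

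For short terms, write $Z_i=\sigma(c)\eta_i(h_0)+(su)\bar\xi_i/s$ with $h_0$ a unit direction. Use $|e^{\mathrm iZ}-1-\mathrm iZ|\le Z^2/2$, $|e^{\mathrm iZ}-1|\le|Z|$ and (A.9). The first part of $R_i$, and each of its derivatives of order at most $q$, then has absolute sum at most $C\varepsilon(1+Q)$.

In the second part, the factor $\mathbb E[\eta_i(h)Z_i]$ is bounded by $C\varepsilon\|Z_i\|_2$, and its derivative along $h'$ by $C\varepsilon\|\eta_i(h')\|_2$. The factor $\psi_i-1$ is bounded by $\|Z_i\|_2$, and its derivatives by $C\sum_{h'}\|\eta_i(h')\|_2$, summed over the directions used. The Cauchy–Schwarz inequality therefore gives
$$\sum_{i\text{ short}}|\partial^rR_i|\le C\varepsilon(1+Q).$$

Long terms occur only for Theorem 2, where $r=0$ and $c=th$. Put
$$\sigma_i=\|\eta_i(h)\|_2,\qquad Q_i=t^2\sigma_i^2+u^2v_i,\qquad\eta^\circ=-b(h)\bar\xi_i,\qquad Z^\circ=w\bar\xi_i.$$
By the definition of a long term, $\|\eta^\circ\|_2\le2\sigma_i$, so $\|Z_i\|_2+\|Z^\circ\|_2\le C\sqrt{Q_i}$. Also $|\eta_i(h)-\eta^\circ|\le C\varepsilon$ and $|Z_i-Z^\circ|\le C\varepsilon|t|$ pointwise. Replacing $(\eta_i(h),Z_i)$ by $(\eta^\circ,Z^\circ)$ throughout $R_i$ thus changes it by at most
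$$C\varepsilon Q_i+C\varepsilon|t|\sigma_i\sqrt{Q_i}\le C\varepsilon Q_i.$$
After this replacement, $R_i$ equals $-b(h)e^{H(w)}(H'(w)+v_iw)$, where $H$ is the logarithm of the characteristic function of $\bar\xi_i$. If $r_i$ is the shape of $\xi_i$, then
$$H(w)=r_i\sum_{l\ge1}\frac{x^l}l(e^{\mathrm iwl}-1-\mathrm iwl),\qquad|H'''|\le r_i\sum_ll^2x^l\le2Lv_i.$$
The replaced expression is therefore bounded by $|b(h)|Lv_iw^2\le C\varepsilon Q_i$. Since $\sum Q_i\le Q$, the long terms contribute at most $C\varepsilon Q$.

*Step 5: integration.* Insert these bounds and (A.11) into (A.12). By (A.2) and the choice of $p$, for $\|c\|\le1/4$ and $|w|\le\pi$,
$$\big|\partial^r(\partial_h\Psi+\sigma(c,h)\Psi)\big|\le C\varepsilon(1+Q)^{q+3}\Lambda^{q-p}\le C\varepsilon(1+\sigma(c)^2+s^2u^2)^{-q-\tau-2}.$$
Integrating in (A.6) and using Lemma 4(iii) proves (A.8). ∎

### A.5. Proofs of the main results

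Put $\delta(c)=\chi(c)-e^{-\sigma(c)^2/2}$. Then $\delta(0)=0$, and (A.8) holds with $\delta$ in place of $\chi$. Solving this linear equation along a unit direction $h$ gives
$$|\delta(th)|\le C\varepsilon e^{-t^2/2}\int_0^te^{y^2/2}(1+y)^{-q-\tau-1}dy\qquad(0\le t\|h\|\le\tfrac14).\tag{A.13}$$

**Proof of Theorem 1.** Nonsingularity of $\Sigma$ follows from Lemma 3. We first prove (4) conditionally on one outcome in Lemma 4, with the parameters $\boldsymbol\mu,\Sigma$ of the corresponding system.

*The inner region.* By (A.13), $|\delta(c)|\le C\varepsilon(1+\sigma(c))^{-q-\tau-1}$ for $\|c\|\le1/4$. By (A.8) and induction, each derivative costs at most a factor $C(1+\sigma(c))$. Hence, for $r\le q$,
$$\int_{\|c\|\le1/4}|\partial^r\delta|\,dc\le C\varepsilon\int_{\mathbb R^\tau}(1+\sigma(c))^{-\tau-1}dc\le\frac{C\varepsilon}{\sqrt{\det\Sigma}}.$$
On $\{\|c\|>1/4\}$ we have $\sigma(c)\ge1/(C\varepsilon)$. The integral of $|\partial^re^{-\sigma(c)^2/2}|$ over this set therefore obeys the same bound.

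*The outer region.* Regard $\Delta,\Lambda,Q$ as functions of $a=(c,w)\in[-\pi,\pi]^{\tau+1}$. We have
$$\Delta\ge\sum_{l\le\tau+2}\nu(l)\,|e^{\mathrm i\zeta(l)}-\omega|^2,$$
with $\omega=\mathbb Ee^{\mathrm i\zeta(Y)}$ in (A) and $\omega=1$ in (B). Suppose that all these moduli are at most $\beta$. The indices $\tau+1$ and $\tau+2$ give $|e^{\mathrm iw}-1|\le2\beta$, and then $|e^{\mathrm ic(l)}-1|\le2(\tau+1)\beta$ for all $l$. Thus
$$\Lambda\ge\Delta\ge1/(C\varepsilon^2)\qquad\text{if }\tfrac14<\|c\|\le\pi.\tag{A.14}$$

This alone does not produce the factor $(\det\Sigma)^{-1/2}$. To obtain it we use a difference argument in the spirit of Halász [13]. For real $A,A'$,
$$1-\cos(A-A')\le2(1-\cos A)+2(1-\cos A'),$$
$$e^{\mathrm i(A-A')}-1=(e^{\mathrm iA}-1)+(e^{-\mathrm iA'}-1)+(e^{\mathrm iA}-1)(e^{-\mathrm iA'}-1).$$
The first relation controls $1-|\psi_i|^2$ and $|\operatorname{Re}z|$ at $a-a'$. The second gives $|z(a-a')|\le2|z(a)|+2|z(a')|$. Hence $\Delta(a-a')\le8(\Delta(a)+\Delta(a'))$, and so $\Lambda(a-a')\le8\Lambda(a)\Lambda(a')$.

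Divide $[-\pi,\pi]^{\tau+1}$ into at most $C$ closed cubes of side at most $1/4$. In each cube let $a'$ minimize $\Lambda$. By (A.2), every $a$ in that cube satisfies $1+Q(a-a')\le C\Lambda(a)^4$. The quadratic form $Q$ has determinant $s^2\det\Sigma$, and $(p-q-1)/4>(\tau+1)/2$. Therefore
$$\int_{[-\pi,\pi]^{\tau+1}}\Lambda^{q+1-p}\,da\le\frac C{s\sqrt{\det\Sigma}}.$$
Together with (A.6), (A.7), (A.14) and Lemma 4(iii), this yields
$$\int_{1/4<\|c\|\le\pi}|\partial^r\chi|\,dc\le\frac{C\varepsilon^2}{\sqrt{\det\Sigma}}.$$

*Inversion.* Apply Fourier inversion to $(h^\top(y-\boldsymbol\mu))^r\,\mathbb P[\mathbf M=y]$ on $\mathbb Z^\tau$, and to $(h^\top(y-\boldsymbol\mu))^r\varphi(y)$ on $\mathbb R^\tau$. The three integral bounds give
$$|h^\top(y-\boldsymbol\mu)|^r\,\big|\mathbb P[\mathbf M=y]-\varphi(y)\big|\le C\varepsilon/\sqrt{\det\Sigma}.$$
The supremum of $|h^\top(y-\boldsymbol\mu)|$ over unit directions is $|y-\boldsymbol\mu|_\Sigma$. Taking $r=0$ and $r=q$ proves (4) for the given outcome.

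Now restore the primes. Lemma 4(ii) says that $|\boldsymbol\mu'-\boldsymbol\mu|_\Sigma\le C\varepsilon$ and that $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ is within $C\varepsilon$ of the identity. Differentiating the Gaussian density along the segment between the two pairs of parameters gives, for small $\varepsilon$,
$$|\varphi_{\boldsymbol\mu',\Sigma'}(y)-\varphi(y)|\le C\varepsilon(\det\Sigma)^{-1/2}e^{-|y-\boldsymbol\mu|_\Sigma^2/8}.\tag{A.15}$$
The right sides of (4) for the two pairs are comparable. Averaging over the outcomes completes the proof. ∎

**Proof of Theorem 2.** Fix an outcome in Lemma 4. By (A.5) and (A.13), $|\delta(th)|\le C\varepsilon\min(|t|,1/|t|)$ for $|t|\le t_0=1/(C\varepsilon)$. Esseen's smoothing inequality bounds the Kolmogorov distance between the conditional law of $F'(c)$ and $N(\mu'(c),\sigma'(c)^2)$ by
$$C\int_{-t_0}^{t_0}\frac{|\delta(th)|}{|t|}\,dt+\frac C{t_0}\le C\varepsilon.$$
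By Lemma 4(ii), replacing $(\mu',\sigma')$ by $(\mu,\sigma)$ costs at most $C\varepsilon$. The additive error $d\|c\|$ costs at most $Cd\|c\|/\sigma(c)\le C\varepsilon$. Average over the outcomes. ∎

**Proof of Corollary 1.** We may assume that $\varepsilon$ is small. By Lemma 3, $|y-\boldsymbol\mu|_\Sigma$ varies by at most $C\varepsilon$ on a unit cube. Hence
$$\sum_{y\in\mathbb Z^\tau}(1+|y-\boldsymbol\mu|_\Sigma)^{-\tau-1}\le C\sqrt{\det\Sigma},$$
and $|\mathcal N(\{y\})-\varphi(y)|$ is bounded by the right side of (A.15). Summing (4) with $q=\tau+3$ gives
$$\sum_y(1+|y-\boldsymbol\mu|_\Sigma)^2\,\big|\mathbb P[\mathbf M=y]-\mathcal N(\{y\})\big|\le C\varepsilon.$$
This proves (5). Rounding moves a point by at most $C\varepsilon$ in the norm $|\cdot|_\Sigma$. So the mean and covariance of $\Sigma^{-1/2}(\mathbf M-\boldsymbol\mu)$ are within $C\varepsilon$ of zero and the identity, and the argument for (A.15) gives the last assertion. ∎

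**Proof of Corollary 2.** The first bound is (5), truncated at $1$ and averaged over $k$. Let $\alpha\in(0,1)$. By Lemma 2,
$$m-k=(n-j\alpha)xL+k\,\mathbb E[Y-1]\le(n+k)xL,$$
so $x\ge(m-k)/(n+m)$. Since $1-(1-x)^\alpha\le x$, we also have $\nu(l)\ge k\alpha(1-\alpha)_{(l-1)}x^{l-1}/l!$. These give the bound on $\varepsilon_k$. Part (ii) follows from (2), (5) and $\rho\ge\theta+j\alpha$. ∎

**Proof of Proposition 2.** The limits of $\varepsilon$ follow from (2).

(i) As $m\to\infty$, $M^{(n)}_{1,m}$ converges in law to a Poisson variable with mean $\theta$ [11]. By (3), $\mu_1\to\theta$ and $\Sigma_{11}\to\theta$. For integer $\theta$, the Poisson law gives the set $\{y\le\theta\}$ probability $\frac12+\frac23(2\pi\theta)^{-1/2}+o(\theta^{-1/2})$. The rounded $N(\theta,\theta)$ law gives it probability $\frac12+\frac12(2\pi\theta)^{-1/2}+o(\theta^{-1/2})$. Subtract, and note that $6\sqrt{2\pi}<20$.

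(ii) By [6, Corollary 4], $M^{(n)}_{1,m}/m^\alpha$ converges in law to $\alpha S^{(n,j)}_{\alpha,\theta}$. The variable $S^{(n,j)}_{\alpha,\theta}$ has a continuous law, with moments $(\rho)_{(r)}\Gamma(\theta+n)/\Gamma(\theta+n+r\alpha)$ [10]. By (2) and (3), $\mu_1\sim\alpha\rho\,(m/(\theta+n))^\alpha$. Letting first $m$ and then $n$ tend to infinity, the method of moments shows that $\rho M^{(n)}_{1,m}/\mu_1$ converges to a Gamma variable with shape $\rho$ and unit scale. This variable is at most $\rho$ with probability $\frac12+\frac13(2\pi\rho)^{-1/2}+o(\rho^{-1/2})$. On the other hand, $\Sigma_{11}\to\infty$ by Lemma 3, so $\mathcal N(\{y\le\mu_1\})\to1/2$. Finally, $3\sqrt{2\pi}<10$. ∎
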